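# Worst-Case Loss in Finite Communications Buffers with Given Mean and Convex Autocovariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the largest loss that a finite buffer with a constant service rate can suffer when only the mean and autocovariance of its stationary input are known. For every autocovariance, we bound this loss by the value of a convex program. If the autocovariance is convex in the lag, the bound is *exact* over real-valued inputs, at every service rate and buffer size, and we construct an input that attains it. This extends Scarf's bound from zero buffer to any buffer. For nonnegative arrivals with convex autocovariance, the bound remains exact when the mean rate exceeds an explicit threshold, and a refined convex bound is always tight up to an absolute constant. If the autocovariance is also summable, the refined bound is asymptotically exact in heavy traffic with large buffers, where it obeys a squared-logarithm law with an explicit constant.**

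***Keywords*: Convex optimization, finite buffers, loss probability, distribution-free bounds.**

## I. Introduction

Service rates are often chosen from measurements of the mean and autocovariance of the traffic, with the distribution left unspecified. Ghamkhari and Mohsenian-Rad [1] built a convex allocation framework on these data by modifying the loss formula of Kim and Shroff [2]. That formula is an approximation derived for Gaussian traffic. The true loss is always convex in the service rate [3], but second-order statistics do not determine it. The power spectrum has long been used to predict queueing performance [4], yet inputs with the same spectrum can behave very differently [5]. Thus, a basic question lies behind [1]: *what loss can be guaranteed from the mean and autocovariance when the distribution is general?*

Without a buffer, the answer is Scarf's bound [6]. Moment bounds for queues, from Kingman's inequality [7] to recent extremal results [8], [9], assume independent increments. Robust queueing [10] allows dependence but yields approximations. Finite-horizon problems with a prescribed covariance matrix have exact completely positive formulations, which are intractable in general [11], [12]. To our knowledge, neither an exact nor a constant-factor answer has been available for a positive buffer size.

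In this paper, we answer the question for autocovariances that are convex in the lag. This class covers uncorrelated traffic, first-order autoregressions with positive coefficient, M/G/∞ traffic [13], fractional Gaussian noise with Hurst parameter at least $1/2$, and independent sums of these. The answer is exact for real-valued inputs, the class to which the Gaussian model belongs. For nonnegative inputs it is exact above a threshold on the mean, and tight up to an absolute constant in general.

## II. Example Service Rate Allocation Problems

Let the arrivals $A_n$ form a strictly stationary sequence with mean $\lambda>0$, variance $\sigma^2>0$ and autocovariance $\rho(l)$. For service rate $\mu\ge0$ and buffer size $L\ge0$, the queue content and the lost work are

$$Q_n=\min\{L,(Q_{n-1}+A_n-\mu)^+\},\qquad Y_n=(Q_{n-1}+A_n-\mu-L)^+,$$

with $Q_0=0$. The loss rate is $\ell_A(\mu,L)=\lim_N N^{-1}\sum_{n\le N}E\{Y_n\}$, and the loss probability is $\ell_A/\lambda$.

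Let $\ell^*$ be the supremum of $\ell_A$ over all *real-valued* inputs with the given $\lambda$ and $\rho$. Let $\ell^+$ be the supremum over the *nonnegative* ones.

### A. Case 1: Maximum Guaranteed Profit

Suppose that service type $i$ has its own buffer, a concave nondecreasing revenue $R_i$ and a convex cost $C_i$. The robust counterpart of the scheduling problem in [1] is

$$\underset{\mu_i\ge0}{\textbf{Maximize}}\quad\sum_i R_i\big(\lambda_i-\ell_i^+(\mu_i,L_i)\big)-\sum_iC_i(\mu_i).\tag{1}$$

### B. Case 2: Minimum Rate for a Loss Guarantee

To meet a loss probability target $\varepsilon$ for every distribution that agrees with the measurements, we must solve

$$\underset{\mu\ge0}{\textbf{Minimize}}\quad\mu\qquad\textbf{subject to}\quad\ell^+(\mu,L)\le\varepsilon\lambda.\tag{2}$$

Replacing $\ell^+$ by a convex upper bound turns either problem into a convex one whose solution is safe.

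## III. Loss Probability Model

Put $c=\mu-\lambda$, and write $\rho(l)=\int_{[0,\pi]}\cos(l\omega)\,F(d\omega)$. Our model is the value of the convex program

$$\Phi_F(c,L)=\inf\left\{\frac{(w-c)^2}{4w}+\int\frac{F(d\omega)}{4W(\omega)}\;:\;w>0,\ j_t\ge0,\ \sum_{t\ge1}t\,j_t\le L\right\},\tag{3}$$

where

$$W(\omega)=w+\sum_{t\ge1}j_t(1-\cos t\omega).$$

At $L=0$, it reduces to Scarf's bound $\frac12(\sqrt{c^2+\sigma^2}-c)$.

For nonnegative arrivals we also use a refinement. Let

$$K_k(\omega)=\frac{\sin^2(k\omega/2)}{k^2\sin^2(\omega/2)},\qquad s(k)^2=\int K_k\,dF,$$

so that $s(k)$ is the standard deviation of the average of $k$ consecutive arrivals. Define $\Psi(\mu,L)$ as the largest convex function on $[0,\infty)^2$ that does not exceed

$$\min\Big\{\lambda,\ \inf_{k\ge1:\,(k-1)\mu\le L}\Phi_{K_kF}\big(\mu-\lambda,\,L-(k-1)\mu\big)\Big\}.\tag{4}$$

*Theorem 1:* For any autocovariance, $\Phi_F$ and $\Psi$ are jointly convex in the service rate and buffer size. Every real-valued input satisfies $\ell_A\le\Phi_F(c,L)$. Every nonnegative input satisfies $\ell_A\le\Psi(\mu,L)\le\Phi_F(c,L)$.

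The proof of Theorem 1 is given in Appendix A.

We call $\rho$ *convex* if $\rho(l-1)-2\rho(l)+\rho(l+1)\ge0$ for all $l\ge1$. The next theorem is our main result.

*Theorem 2:* If $\rho$ is convex, then for all $\mu\ge0$ and $L\ge0$,

$$\ell^*(\mu,L)=\Phi_F(\mu-\lambda,L).$$

Program (3) has a minimizer $(w,j)$ with finitely many nonzero $j_t$. The worst case is attained by the bounded input

$$A_n=\lambda+2w(a_n-p)+\sum_{t\ge1}j_t\,(2a_n-a_{n+t}-a_{n-t}),\tag{5}$$

where $a_n$ is a stationary $\{0,1\}$-valued process with mean $p=(w-c)/(2w)$. It can be taken ergodic if $\rho(l)\to0$. If

$$\lambda\ge\sqrt{c^2+\sigma^2}-c+2L,\tag{6}$$

then the input (5) is nonnegative, and $\ell^+=\Psi=\Phi_F$.

The proof of Theorem 2 is given in Appendix B. The loss is a maximum over binary patterns, and (3) retains only a few elementary constraints on the covariance of such a pattern. The key step shows that the optimal covariance under these constraints always belongs to an actual binary process.

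Next, we remove condition (6) at the price of a constant factor. Let

$$\tau=1+\Big\lfloor\frac{L}{2\max\{\mu,\lambda\}}\Big\rfloor,\qquad t_i=2^i\tau,\qquad D_J=\sum_{i=0}^{J-1}s(t_i)\sqrt{t_i},$$

and define the closed-form model

$$\Gamma(\mu,L)=\min\left\{\lambda,\ \inf_{J\ge0}\left[\frac{D_J^2}{4L}+\frac{\sqrt{c^2+s(t_J)^2}-c}{2}\right]\right\}.\tag{7}$$

When $L=0$, we use only $J=0$ and omit the term $D_J^2/(4L)$.

*Theorem 3:* For any autocovariance, $\Psi\le\Gamma$. If $\rho$ is convex, then for all $\mu\ge0$ and $L\ge0$,

$$\ell^+\le\Psi\le\Gamma\le C\,\ell^+,$$

where $C$ is an absolute constant. One may take $C=5\times10^4$.

The proof of Theorem 3 is given in Appendix C. We have not optimized $C$. In the following regime, the gap between $\Psi$ and $\ell^+$ disappears.

*Theorem 4:* Fix $\lambda$ and an absolutely summable $\rho$ with $\sigma_\infty^2=\sum_{l\in\mathbb Z}\rho(l)>0$. Assume that $\rho$ is convex or that $\sigma<\lambda/\sqrt2$. For $\mu\ge\lambda$, put $R=\min\{\lambda/(\mu-\lambda),\,L/\lambda\}$. As $R\to\infty$,

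$$\ell^+(\mu,L)\sim\Psi(\mu,L)\sim\frac{\sigma_\infty^2}{2L}\left(\frac{\ln R}{\pi}\right)^2.\tag{8}$$

The proof of Theorem 4 is given in Appendix D. At $\mu=\lambda$, a Brownian input with variance rate $\sigma_\infty^2$ loses work at rate $\sigma_\infty^2/(2L)$. Hence the worst case exceeds the diffusion value by the unbounded factor $(\ln R/\pi)^2$. The squared logarithm has the same origin as in the Menshov–Rademacher inequality [14] and in Narayanan's pairwise independent random walks [15].

The inputs that give the lower bounds in Theorems 3 and 4 are mixtures and need not be ergodic. Restarting them independently every $N$ slots, with a uniform phase, makes them ergodic. This multiplies $\rho(l)$ by $(1-|l|/N)^+$ and reduces the lower bound by at most $L/N$.

## IV. Case Studies

First, consider uncorrelated arrivals with $L\le(1+\sqrt2)|c|$. As shown at the end of Appendix B, only $j_1$ is then needed, and

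$$\ell^*=\min_{w>0}\left\{\frac{(w-c)^2}{4w}+\frac{\sigma^2}{4\sqrt{w^2+2wL}}\right\}.\tag{9}$$

For example, take $c=\sigma$, $L=2\sigma$ and $\lambda\ge5\sigma$. Condition (6) holds, so a bounded, nonnegative, ergodic input loses work at rate about $0.108\sigma$, and no input with these statistics loses more. The formula of [2], which the model of [1] builds on, predicts about $0.0025\sigma$. It therefore cannot supply the guarantee in (2).

Next, consider long-range dependent traffic with a fixed convex $\rho(l)\asymp l^{2H-2}$, where $1/2<H<1$. Then $s(t)\asymp t^{H-1}$, and the infimum in (7) is reached, up to constants, at $t_J\asymp\min\{L/c,L^{1/H}\}$. For $\lambda\le\mu\le2\lambda$ and $L\ge\lambda$, Theorem 3 gives

$$\ell^+\asymp\min\{c^{1-2H}L^{2H-2},\ L^{1-1/H}\},$$

with constants that depend only on $\lambda$ and $\rho$.

Finally, the squared logarithm persists even if the marginal distribution is known and any two slots are independent. Take a nondegenerate law on $[0,\infty)$ with mean $\lambda$ and finite variance. Its upper and lower halves have means $\lambda\pm\delta$, with $0<\delta\le\lambda$. Appendix D, without pulses, gives an uncorrelated input $\lambda+Z_n$ with variance $\delta^2/4$ and $|Z_n|\le\delta$ for large $R$.

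Given $Z$, draw the $A_n$ independently, from the upper half with probability $\frac12+Z_n/(2\delta)$ and from the lower half otherwise. The $A_n$ are pairwise independent and have the prescribed law. Since $E\{A_n\mid Z\}=\lambda+Z_n$, Lemma 1 below shows that their loss rate is at least $(1-o(1))\,\delta^2(\ln R)^2/(8\pi^2L)$.

## V. Conclusions

For convex autocovariances, the worst-case loss of a finite buffer over real-valued inputs equals the value of a convex program. For nonnegative inputs the same value is exact under (6), and a convex refinement is tight up to an absolute constant without (6). The upper bounds hold for all autocovariances, so they give safe convex versions of (1) and (2). Exact values for general nonconvex autocovariances, and for nonnegative inputs in general, remain open.

## Appendix A: Proof of Theorem 1

Call a $\{0,1\}$-valued process $a$ a *pattern* if $(A,a)$ is jointly stationary, possibly on an enlarged probability space. Write $p=P(a_0=1)$ and $r=P(a_0=0,a_1=1)$. The pathwise identity behind the next lemma is a discrete form of the known link between two-sided reflection and truncated variation [16].

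*Lemma 1:* We have

$$\ell_A(\mu,L)=\sup_a\big[E\{(A_0-\mu)a_0\}-Lr\big].\tag{10}$$

*Proof:* Give a binary word of length $n$ the score $\sum_{i\le n}a_i(A_i-\mu)$, minus $L$ for each run of ones. Let $M_n$ be the best score. Let $V_n$ be the larger of $M_n-L$ and the best score of a word ending in one. Then $M_0=0$, $V_0=-L$, and

$$M_n=\max\{M_{n-1},V_{n-1}+A_n-\mu\},\qquad V_n=\max\{M_n-L,V_{n-1}+A_n-\mu\}.$$

Induction gives $M_n=\sum_{i\le n}Y_i$ and $V_n=M_n-L+Q_n$. Concatenating words shows that $E\{M_n\}$ is superadditive, so $\ell_A$ exists.

Restricting any pattern to $n$ slots gives $E\{M_n\}\ge n[E\{(A_0-\mu)a_0\}-Lr]-L$. Conversely, cut time into blocks of length $n$ with an independent uniform phase, and use a best word on each block. This pattern has value at least $E\{M_n\}/n$. Letting $n\to\infty$ proves (10). ■

In particular, $\ell_A$ is jointly convex, which recovers the result of [3] in our setting. We now prove the theorem in two steps.

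**Step 1:** Let $a$ be a pattern with spectral measure $G$. Then

$$\int(1-\cos t\omega)\,dG=P(a_0=0,a_t=1)\le tr.$$

Hence $\int W\,dG\le wp(1-p)+Lr$ for every feasible $(w,j)$.

Filter $a-p$ by $W^{1/2}$ and $A-\lambda$ by $W^{-1/2}$. This leaves their covariance unchanged. From $xy\le x^2+y^2/4$, we get

$$\operatorname{Cov}(A_0,a_0)\le\int W\,dG+\int\frac{dF}{4W}.$$

Since $wp(1-p)-cp\le(w-c)^2/(4w)$, Lemma 1 gives $\ell_A\le\Phi_F$. The objective in (3) is jointly convex in $(w,j,c)$ and the constraints are linear, so $\Phi_F$ is convex.

**Step 2:** Let $A\ge0$ and $(k-1)\mu\le L$. Define

$$A'_n=\frac1k\sum_{i=0}^{k-1}A_{n-i},\qquad a'_n=\max_{0\le i<k}a_{n-i}.$$

The input $A'$ has spectral measure $K_kF$. Nonnegativity gives $E\{A'_0a'_0\}\ge E\{A_0a_0\}$. Each run is extended by at most $k-1$ slots, so $r'\le r$ and $p'\le p+(k-1)r$. Therefore

$$\ell_A(\mu,L)\le\ell_{A'}\big(\mu,L-(k-1)\mu\big).$$

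Also $\ell_A\le\lambda$. By Step 1, the convex function $\ell_A$ lies below (4), and hence below $\Psi$. Taking $k=1$ shows that $\Psi\le\Phi_F$. ■

## Appendix B: Proof of Theorem 2

For a symmetric summable sequence $X\ge0$ on $\mathbb Z$, write $\hat X(\omega)=\sum_tX(t)\cos t\omega$ and $|X|=\hat X(0)$. The following factorization is in the spirit of the Wiener–Hopf method. It separates short lags from long lags, and one factor is squared.

*Lemma 2:* Let $\xi$ be a symmetric probability distribution on $\mathbb Z\setminus\{0\}$. For real $T\ge1$, put $\chi(t)=\min\{1,(T-|t|)^+\}$. There is a symmetric summable $X\ge\xi$ such that $P=\chi X/2$ and $\nu=(1-\chi)X$ satisfy

$$(1-\hat P)^2(1-\hat\nu)=1-\hat\xi,\qquad|P|<1,\qquad|\nu|=1.\tag{11}$$

Moreover, each $P(t)$ depends continuously on $T$.

*Proof:* We use formal power series in $u$ whose coefficients are symmetric summable sequences. Products of such series are convolutions, with unit $\delta$, while multiplication by $\chi$ is pointwise. We seek $X=\sum_{n\ge1}u^nX_n$ such that, with $P=\chi X/2$ and $\nu=(1-\chi)X$,

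$$(\delta-P)^2(\delta-\nu)=\delta-u\xi.\tag{12}$$

Since $2P+\nu=X$, this reads $X=u\xi+P^2+2P\nu-P^2\nu$. It determines the $X_n$ recursively, with $X_1=\xi$. Each $X_n$ is continuous in $T$ in the $\ell^1$ norm.

*Positivity.* Differentiate (12) in $u$ and divide by $\delta-P$. This gives

$$X'=\xi\sum_{k\ge0}P^k+P\nu'+2\nu P'.\tag{13}$$

The coefficient of $u^{n-1}$ on the left is $nX_n$. On the right it is a sum of convolutions of $\xi$ and of coefficients of $P$ and $\nu$ of order below $n$. By induction, every $X_n$ is nonnegative.

*Convergence.* Taking total masses in (12) gives the formal identity

$$\Big(\sum_{k\ge0}|P|^k\Big)^2\sum_{k\ge0}|\nu|^k=\sum_{k\ge0}u^k.$$

All coefficients are nonnegative, so both geometric series on the left converge for $0\le u<1$. Thus $|P|<1$ and $|\nu|<1$ there. By monotone convergence, $X$ converges in $\ell^1$ at $u=1$, with $|P|\le1$ and $|\nu|\le1$. This gives the factorization in (11).

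Suppose that $|P|=1$. As $P$ has finite support, $1-\hat P=O(\omega^2)$, and so $1-\hat\xi=O(\omega^4)$ near zero. This contradicts $1-\hat\xi\ge\xi(t)(1-\cos t\omega)$ for any $t$ with $\xi(t)>0$. Hence $|P|<1$, and evaluation at $\omega=0$ gives $|\nu|=1$.

*Continuity.* The masses of the partial sums of $\nu$ are continuous in $T$ and increase to $1$. By Dini's theorem, $\nu$ is continuous in $T$ in $\ell^1$. Apart from finitely many $\omega$, we have $1-\hat P=\{(1-\hat\xi)/(1-\hat\nu)\}^{1/2}$, which is therefore continuous in $T$. Dominated convergence gives continuity of each $P(t)$. ■

We prove the theorem in four steps.

**Step 1: Representation of $F$.** A convex $\rho$ is nonincreasing on $l\ge0$, since it is bounded. Its limit is $\rho(\infty)=F(\{0\})\ge0$. Assume first that $\gamma=\rho(0)-\rho(1)>0$, and set

$$\xi(\pm m)=\frac{\rho(m-1)-2\rho(m)+\rho(m+1)}{2\gamma},\qquad m\ge1.$$

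Then $\xi$ is a probability distribution, and

$$\rho(l)=\rho(\infty)+\gamma\sum_{m\ge1}2\xi(m)(m-|l|)^+.$$

The sequence $(m-|l|)^+$ has spectral density $(1-\cos m\omega)/(\pi(1-\cos\omega))$. Consequently,

$$F=\rho(\infty)\delta_0+\frac\gamma\pi\,\frac{1-\hat\xi}{1-\cos\omega}\,d\omega.\tag{14}$$

**Step 2: Choice of $(w,j)$.** For $T\ge1$, take $P$ and $\nu$ from Lemma 2. Define

$$\eta=\int\Big(\frac{1-|P|}{1-\hat P}\Big)^2dF,\qquad w=\sqrt{c^2+\eta},\qquad j_t=\frac{2wP(t)}{1-|P|}.$$

Then $0<\eta\le\sigma^2$ and $W=w(1-\hat P)/(1-|P|)$. By (11) and (14),

$$G:=\frac{F}{4W^2}=\frac{\rho(\infty)}{4w^2}\delta_0+\frac r\pi\,\frac{1-\hat\nu}{1-\cos\omega}\,d\omega,\qquad r:=\frac{\gamma(1-|P|)^2}{4w^2}.\tag{15}$$

Comparing total masses gives

$$\eta=\rho(\infty)+\gamma(1-|P|)^2\,\bar m,\qquad\bar m=\sum_{m\ge1}2m\nu(m).$$

In particular, $\bar m<\infty$. The definition of $\chi$ also gives the support property

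$$j_t>0\ \Rightarrow\ t\le\lfloor T\rfloor,\qquad\nu(m)>0\ \Rightarrow\ |m|\ge\lfloor T\rfloor.\tag{16}$$

The function $L(T)=\sum_ttj_t$ is continuous, and $L(1)=0$. Using $w\ge\sqrt\eta$, $\bar m\ge\lfloor T\rfloor$ and $X\ge\xi$, we obtain

$$L(T)\ge\sqrt{\gamma\lfloor T\rfloor}\sum_{1\le t\le T-1}t\,\xi(t)\longrightarrow\infty.$$

We can therefore fix $T$ with $L(T)=L$.

**Step 3: A binary process with spectrum $G$.** Put $p=(w-c)/(2w)\in(0,1)$, so that $p(1-p)=\eta/(4w^2)$.

With probability $\rho(\infty)/\eta$, let $a$ be constant in time with a Bernoulli$(p)$ value. Otherwise, take a stationary renewal process with interval law $2\nu(m)$, $m\ge1$, and give its intervals independent Bernoulli$(p)$ values. This is the renewal rate model of [17], and it is ergodic. The autocovariance of $a$ is

$$\frac{\rho(\infty)}{4w^2}+r\sum_{m\ge1}2\nu(m)(m-|l|)^+,$$

so its spectral measure is (15). By (16),

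$$P(a_0=0,a_t=1)=r\sum_{m\ge1}2\nu(m)\min\{m,t\}=tr\qquad(1\le t\le\lfloor T\rfloor).$$

Thus $r$ is the switching probability of $a$, and

$$\int W\,dG=wp(1-p)+Lr.\tag{17}$$

If instead $\gamma=0$, then $F=\sigma^2\delta_0$. In that case take $j=0$, $w=\sqrt{c^2+\sigma^2}$ and $a$ constant in time with mean $p=(w-c)/(2w)$. Again $G=F/(4W^2)$, and (17) holds with $r=0$.

**Step 4: Equality.** The centered input (5) is $a-p$ filtered by $2W$, so its spectral measure is $4W^2G=F$. Moreover,

$$\operatorname{Cov}(A_0,a_0)=2\int W\,dG=\int W\,dG+\int\frac{dF}{4W}.$$

By Lemma 1 and (17),

$$\ell_A\ge wp(1-p)-cp+\int\frac{dF}{4W}=\frac{(w-c)^2}{4w}+\int\frac{dF}{4W}\ge\Phi_F(c,L).$$

Theorem 1 forces equality throughout. Finally,

$$A_n\ge\lambda-(w-c)-2\sum_tj_t.$$

This is nonnegative under (6), because $w\le\sqrt{c^2+\sigma^2}$ and $\sum_tj_t\le L$. ■

*Derivation of (9):* For $1\le T\le2$, only $j_1$ can be nonzero. At $T=2$ we have $\nu(1)=0$. For uncorrelated input, this means $\int_0^\pi\cos\omega\,(1-\cos\omega)W^{-2}d\omega=0$. With $b=j_1/(w+j_1)\in(0,1)$, the condition becomes

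$$1-2b^2+b^3=(1-b^2)^{3/2}.$$

Its only root in $(0,1)$ is $1/\sqrt2$. Hence $L(2)=(1+\sqrt2)w>(1+\sqrt2)|c|$, and Step 2 can be completed with $T\le2$. Evaluating the integral in (3) gives (9).

## Appendix C: Proof of Theorem 3

For convex $\rho$, write

$$\rho(l)=\sum_{m\in\{1,2,\dots,\infty\}}\beta_m(1-|l|/m)^+,\qquad\beta_m\ge0.$$

Away from zero, $F$ has density $f=\sum_{m<\infty}\beta_m mK_m/\pi$. Define

$$x(T)^2=\sum_m\beta_m\min\{1,m/T\}.$$

Since $K_k\le1$, $K_m\le1$ and $\int_0^\pi K_k=\pi/k$, we have $s(k)\le x(k)$. We need two lower bounds on $\ell^+$.

*Lemma 3:* If $\rho$ is convex, $c\ge0$ and $T\ge1$, then

$$\ell^+\ge\frac18\min\Big\{\frac{x(T)^2}{c+L/T},\ x(T),\ \lambda\Big\}.$$

*Proof:* Write $x=x(T)$, and set

$$h=\max\{2(c+L/T),\,x,\,x^2/\lambda\},\qquad h_m=\frac{h}{\min\{1,m/T\}},\qquad p_m=\min\Big\{\frac12,\frac{\lambda}{\lambda+h_m}\Big\}.$$

Input number $m$ is constant on blocks of length $m$, with a uniform phase and independent block values. For $m=\infty$, it is constant in time. A block has value $\lambda+h_m$ with probability $p_m$, and $\lambda-h_mp_m/(1-p_m)\ge0$ otherwise. The mean is $\lambda$, and the variance is $v_m=h_m\min\{h_m,\lambda\}$.

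Choose input $m$ with probability $\beta_m/v_m$. These probabilities sum to at most $x^2/(h\min\{h,\lambda\})\le1$. With the remaining probability, take $A\equiv\lambda$. The mixture has autocovariance $\rho$.

Let $a$ indicate the high blocks. Since $c+L/m\le h_m/2$, input $m$ has value in (10) at least

$$p_m(h_m-c-L/m)\ge p_mh_m/2\ge v_m/(4h_m).$$

Averaging over $m$ gives $\ell^+\ge x^2/(4h)$, which implies the claim. ■

For $y\ge1$, let $N(y)$ be the sum of $1/i$ over the odd integers $i\in[y/3,y]$. Then $N(y)\ge1/6$, and $N(y)\to\frac12\ln3$ as $y\to\infty$.

*Lemma 4:* Let $\rho$ be convex, $c\ge0$, $k\ge1$ and $0<\kappa\le\omega_0<\omega_1\le\pi$. Let $g$ be nonincreasing on $(0,\omega_1]$, with $0\le g\le K_kf$. If

$$3x(k)+\sqrt{12/\kappa}\int_0^{\omega_1}\sqrt{g}\,d\omega\le\lambda,\tag{18}$$

then

$$\ell^+\ge\frac{\sqrt{2\kappa}}{\pi}S-\kappa B,\tag{19}$$

where

$$S=\int_{\omega_0}^{\omega_1}\sqrt{g(\omega)N(\omega/\omega_0)}\,\frac{d\omega}{\omega},\qquad B=\frac{c}{3\omega_0}+\frac{L\ln3}{2\pi}.$$

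The same holds for any $\rho$ with a spectral density $f\ge g$, if $3x(k)$ is replaced by $\sqrt2\,\sigma$ in (18).

*Proof:* We add three independent processes.

*The resonant part.* Draw $\Omega$ from the density $\kappa/\Omega^2$ on $[\omega_0,3\omega_0]$, whose mass is $2\kappa/(3\omega_0)<1$. With the remaining probability, set $Z\equiv a\equiv0$. Let $U$ be uniform on $[0,2\pi)$, put $g=0$ beyond $\omega_1$, and define

$$Z_n=\sum_{i\text{ odd}}\Omega\sqrt{\frac{2g(i\Omega)}{\kappa N(i\Omega/\omega_0)}}\,\sin\big(i(\Omega n+U)\big),\qquad a_n=\mathbf 1\{\sin(\Omega n+U)>0\}.$$

Harmonic $i$ contributes spectral density $g(\omega)/(iN(\omega/\omega_0))$ on $[i\omega_0,3i\omega_0]$. Summing over $i$ shows that $Z$ has spectral density $g\,\mathbf 1_{[\omega_0,\omega_1]}$.

For odd $i$, we have $E\{\sin(iU)\mathbf 1\{\sin U>0\}\}=1/(\pi i)$. The substitution $\omega=i\Omega$ then gives

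$$E\{Z_0a_0\}=\frac{\sqrt{2\kappa}}\pi S,\qquad p=\frac{\kappa}{3\omega_0},\qquad r\le\frac{\kappa\ln3}{2\pi}.$$

Since $g$ is nonincreasing and $N\ge1/6$, we also have $|Z_n|\le\sqrt{12/\kappa}\int_0^{\omega_1}\sqrt g$.

*The pulses.* Let $M=\sum_{m\le k}\beta_mm$, and omit this part if $M=0$. Choose one $m\le k$ with probability $\beta_mm/M$. Cut time into blocks of length $k$ with a uniform phase, and mark one independent uniform slot in each block. The marks have autocovariance

$$\frac{\mathbf 1\{l=0\}}k-\frac{(1-|l|/k)^+}{k^2},$$

and hence spectral density $(1-K_k)/(\pi k)$.

At each mark, start a rectangular pulse of duration $m$ and total volume $\sqrt{kM}$. The sum $\Pi$ of the pulses is nonnegative. Its mean is $\sqrt{M/k}\le x(k)$, whatever $m$ is. Its spectral measure $F_\Pi$ has density

$$(1-K_k)\sum_{m\le k}\beta_mmK_m/\pi\le(1-K_k)f.$$

The mass of $F-F_\Pi$ is at most $M/k+\sum_{m>k}\beta_m=x(k)^2$.

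*The remainder.* The measure $F-F_\Pi-F_Z$ is nonnegative, with some mass $M'\le x(k)^2$. It is the spectral measure of $Z'_n=\sqrt{2M'}\cos(\Omega'n+U')$, where $\Omega'$ is drawn from the normalized measure and $U'$ is uniform.

Now $A=\lambda+Z+(\Pi-E\{\Pi_0\})+Z'$ has mean $\lambda$ and spectral measure $F$. It is nonnegative by (18). Since $\Pi$ and $Z'$ are independent of $(Z,a)$, Lemma 1 gives (19). For the last assertion, omit the pulses and use $M'\le\sigma^2$. ■

We prove the theorem in five steps.

**Step 1: $\Psi\le\Gamma$.** Take $k=\tau$ in (4), which leaves a buffer of at least $L/2$. For $i<J$, set

$$j_{t_i}=\frac{L\,s(t_i)}{2D_J\sqrt{t_i}},$$

so that $\sum_ttj_t=L/2$. Terms with $s(t_i)=0$ can be omitted. From $K_{2t}=K_t\cos^2(t\omega/2)$, we have

$$K_\tau=K_{t_J}+\sum_{i<J}K_{t_i}\sin^2(t_i\omega/2).$$

Using $W\ge w$ and $W\ge2j_{t_i}\sin^2(t_i\omega/2)$, we obtain

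$$\int\frac{K_\tau\,dF}{4W}\le\frac{s(t_J)^2}{4w}+\sum_{i<J}\frac{s(t_i)^2}{8j_{t_i}}=\frac{s(t_J)^2}{4w}+\frac{D_J^2}{4L}.$$

Minimizing over $w$ gives (7). This step does not use convexity of $\rho$.

**Step 2: Choice of scale.** Now let $\rho$ be convex and $\mu\ge\lambda$. Write $\ell=\ell^+$, which is positive by Lemma 3. If $\ell\ge\lambda/8$, then $\Gamma\le8\ell$, so assume $\ell<\lambda/8$.

Put $e=c+4\ell$, and let $J$ be the first index with $t_J\ge L/e$. Lemma 3 gives either $x(t_J)^2\le8\ell(c+L/t_J)$ or $x(t_J)\le8\ell$. In both cases,

$$x(t_J)^2\le16e\ell.$$

Thus $c^2+s(t_J)^2\le(c+8\ell)^2$, and the second term in the bracket in (7) is at most $4\ell$. This finishes the case $J=0$.

If $J\ge1$, then $t_J<2L/e$. Define

$$y_i^2=t_ix(t_i)^2=\sum_m\beta_m\min\{m,t_i\},\qquad z_i^2=\sum_{m\le t_i}\beta_mm.$$

Then $D_J\le\sum_{i<J}y_i$, and

$$z_i\le y_i\le y_J\le\sqrt{32L\ell}\qquad(i\le J).\tag{20}$$

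If $J\le8$, this already gives $D_J\le48\sqrt{L\ell}$.

**Step 3: Application of Lemma 4.** Suppose that $J>8$. Since $L<2\mu\tau$, we have $e<L/t_8<\mu/128$. It follows that

$$\mu<2\lambda,\qquad L/t_8<\lambda/64,\qquad\ell<\lambda/256.$$

Choose $k=t_8$, $\omega_1=\pi/t_8$, $\omega_0=\pi/t_{J+1}$ and $\kappa=\ell/L$. Let $g=z_i^2/20$ on $(\pi/t_{i+1},\pi/t_i]$ for $8\le i<J$, and let $g=z_J^2/20$ on $(0,\pi/t_J]$.

We check the hypotheses. Since $K_m\ge4/\pi^2$ on $(0,\pi/m]$ and $16/\pi^5>1/20$, we have $g\le K_kf$. Also $\omega_0>\pi e/(4L)>\kappa$. By (20),

$$x(k)^2\le\frac{32L\ell}{t_8}<\frac{\lambda^2}{512},\qquad\sqrt{12/\kappa}\int_0^{\omega_1}\sqrt g\le\frac{14L}{t_8}<\frac\lambda2.$$

Hence (18) holds. Moreover,

$$B\le\Big(\frac4{3\pi}+\frac{\ln3}{2\pi}\Big)L<L,\qquad S\ge\frac{\ln2}{\sqrt{120}}\sum_{i=8}^Jz_i.$$

Now (19) gives $S\le\sqrt2\,\pi\sqrt{L\ell}$, and so $\sum_{i=8}^Jz_i\le72\sqrt{L\ell}$.

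**Step 4: Summation.** Splitting the sum that defines $y_i^2$ at $m=t_{i+1}$ gives $y_i^2\le z_{i+1}^2+y_{i+1}^2/2$. Therefore $y_i\le z_{i+1}+y_{i+1}/\sqrt2$. From (20) and Step 3,

$$(1-2^{-1/2})\sum_{i<J}y_i\le\sum_{i=1}^Jz_i+y_J\le120\sqrt{L\ell}.$$

Thus $D_J\le410\sqrt{L\ell}$ in every case, and $\Gamma\le42029\,\ell^+$ for $\mu\ge\lambda$.

**Step 5: Overload.** For $\mu<\lambda$, (7) gives $\Gamma(\mu,L)\le\Gamma(\lambda,L)+\lambda-\mu$. By Lemma 1, $\ell^+(\mu,L)$ is at least $\ell^+(\lambda,L)$ and at least $\lambda-\mu$. Hence $\Gamma\le42030\,\ell^+$. ■

## Appendix D: Proof of Theorem 4

The spectral density $f$ is continuous, with $f(0)=\sigma_\infty^2/\pi$. Put $\Lambda=\ln R$, and note that $c\le\lambda/R$ and $R\le L/\lambda$. Implied constants may depend on $\lambda$ and $\rho$.

**Step 1: Upper bound on $\Psi$.** In (3) and (4), choose

$$k=\Big\lceil\frac{L}{\mu\Lambda}\Big\rceil,\qquad w=c+\frac1L,\qquad n_1=\lceil L/\Lambda^2\rceil,\qquad n_2=\lceil\Lambda LR\rceil.$$

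Let $h=\sum_{t=n_1}^{n_2}1/t$, so that $h\sim\Lambda$. Set $j_t=(1-2/\Lambda)L/(ht^2)$ for $n_1\le t\le n_2$, and add $L/(\Lambda k)$ to $j_k$. Then

$$\sum_ttj_t=L-L/\Lambda\le L-(k-1)\mu,$$

so this choice is feasible. The first term in (3) is at most $1/(4L)$. We split the integral of $K_kf/(4W)$ into three ranges.

For $\omega\le1/(LR)$, we use $W\ge w$ and $1/w=O(R)$. This range contributes $O(1/L)$.

For $\omega\ge\Lambda/L$, we use $W\ge2j_k\sin^2(k\omega/2)$. This gives $K_k/W=O(\Lambda^2/(L\omega)^2)$, so the contribution is $O(\Lambda/L)$.

On the middle range, the identity $\sum_{t\ge1}(1-\cos t\omega)/t^2=\pi\omega/2-\omega^2/4$ gives

$$\sum_{t=n_1}^{n_2}\frac{1-\cos t\omega}{t^2}\ge\frac{\pi\omega}2-\frac{n_1\omega^2}{2}-\frac2{n_2}=\frac{\pi\omega}2\big(1-O(1/\Lambda)\big).$$

This range therefore contributes at most

$$(1+o(1))\,\frac{\sigma_\infty^2}{4\pi}\cdot\frac{2\Lambda}{\pi L}\,\ln(\Lambda R)\sim\frac{\sigma_\infty^2\Lambda^2}{2\pi^2L}.$$

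**Step 2: Lower bound on $\ell^+$.** Fix $\varepsilon\in(0,1)$. If $\rho$ is convex, summability gives $x(k)\to0$, so we can fix $k$ with $3x(k)\le\lambda/2$. If $\sigma<\lambda/\sqrt2$, we use the last assertion of Lemma 4 instead. Take

$$\omega_1=\frac1L,\qquad\omega_0=\frac{\Lambda^3}{LR},\qquad g\equiv\frac{(1-\varepsilon)\sigma_\infty^2}{\pi}.$$

By continuity at zero, the required upper bound on $g$ holds for large $R$. Furthermore,

$$S\sim\Lambda\sqrt{\tfrac12g\ln3},\qquad B\sim\frac{L\ln3}{2\pi}.$$

Choose $\kappa=S^2/(2\pi^2B^2)\asymp\Lambda^2/L^2$. Since $\omega_0\ge\lambda\Lambda^3/L^2$, we have $\kappa\le\omega_0$ for large $R$. The second term in (18) is $O(1/\Lambda)$, so (18) holds as well. Lemma 4 now yields

$$\ell^+\ge\frac{S^2}{2\pi^2B}\sim(1-\varepsilon)\frac{\sigma_\infty^2\Lambda^2}{2\pi^2L}.$$

Letting $\varepsilon\downarrow0$ and using $\ell^+\le\Psi$ proves (8). ■

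## References

[1] M. Ghamkhari and H. Mohsenian-Rad, "A convex optimization framework for service rate allocation in finite communications buffers," *IEEE Communications Letters*, vol. 20, no. 1, 2016.

[2] H. S. Kim and N. B. Shroff, "Loss probability calculations and asymptotic analysis for finite buffer multiplexers," *IEEE/ACM Trans. on Networking*, vol. 9, no. 6, pp. 755–768, 2001.

[3] K. Kumaran, M. Mandjes, and A. Stolyar, "Convexity properties of loss and overflow functions," *Operations Research Letters*, vol. 31, no. 2, pp. 95–100, 2003.

[4] S.-Q. Li and C.-L. Hwang, "Queue response to input correlation functions: Continuous spectral analysis," *IEEE/ACM Trans. on Networking*, vol. 1, 1993.

[5] B. Hajek and L. He, "On variations of queue response for inputs with the same mean and autocorrelation function," *IEEE/ACM Trans. on Networking*, vol. 6, 1998.

[6] H. Scarf, "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

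[7] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[8] W. van Eekelen, D. den Hertog, and J. S. H. van Leeuwaarden, "MAD dispersion measure makes extremal queue analysis simple," arXiv:1907.13019.

[9] "Worst-case mean wait in GI/GI/1 queues given two moments," arXiv:2612.14595, 2026.

[10] W. Whitt and W. You, "Using robust queueing to expose the impact of dependence in single-server queues," *Operations Research*, vol. 66, 2018.

[11] K. Natarajan, C.-P. Teo, and Z. Zheng, "Mixed 0-1 linear programs under objective uncertainty: A completely positive representation," *Operations Research*, vol. 59, 2011.

[12] Q. Kong, C.-Y. Lee, C.-P. Teo, and Z. Zheng, "Scheduling arrivals to a stochastic service delivery system using copositive cones," *Operations Research*, vol. 61, 2013.

[13] M. M. Krunz and A. M. Makowski, "Modeling video traffic using M/G/∞ input processes: A compromise between Markovian and LRD models," *IEEE Journal on Selected Areas in Communications*, vol. 16, 1998.

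[14] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[15] S. Narayanan, "Pairwise independent random walks can be slightly unbounded," arXiv:1807.04910.

[16] R. M. Łochowski, "On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions," *Colloquium Mathematicum*, vol. 132, 2013.

[17] M. Grossglauser and J.-C. Bolot, "On the relevance of long-range dependence in network traffic," *IEEE/ACM Trans. on Networking*, vol. 7, 1999.
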